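# Arithmetic Kakeya Sets and Tight Buffer Bounds for Relevance–Coverage Keyframe Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

FORTE scores a pool of video frames without reference to the final budget $K$, and then maximizes relevance plus logarithmic temporal coverage exactly over that pool. We ask how few frames suffice to come within $\varepsilon$ per keyframe of the optimum over the whole video, at FORTE's default coverage weight. A pool that serves every budget $K\le M$ turns out to contain approximate arithmetic Kakeya sets. For every continuous relevance function on a continuous timeline, and $M$ large in terms of $\varepsilon$, such a pool therefore needs $\Omega(M\varepsilon^{-0.298})$ frames, even with a perfect relevance predictor. Under the polynomial-length arithmetic Kakeya conjecture it needs $M\varepsilon^{-1/2+o(1)}$. In the same setting we construct pools of size $O(M\varepsilon^{-1/2}\log^{-0.086}(2/\varepsilon))$. For worst-case relevance our bounds are tight and unconditional. If $K^{-2}\le\varepsilon\le1$, a one-pass selector that knows $K$ needs a buffer of $\Theta(K/\sqrt\varepsilon)$ frames, and so does a pool serving all budgets up to $K$.

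## 1 Introduction

Keyframe selection passes a few frames of a long video to a multimodal language model. FORTE (Huang et al., 2026) makes this choice in two stages. The first uses a Gaussian-process predictor to decide which frames to score. The second finds the best $K$ of the $N$ scored frames, under a relevance–coverage objective, in $O(KN)$ time and storage. The first stage never uses $K$, so the two budgets can be set separately.

FORTE's optimality guarantee is relative to its pool. It leaves open how large the pool must be for this optimum to approach the optimum over the whole video. Two improvements suggest themselves. A better predictor might shrink the pool to little more than the final budget. The second stage might also discard most frames as they arrive. We quantify how far each improvement can go.

The obstacle is the coverage term. It rewards evenly spaced frames, so a nearly optimal selection looks locally like an arithmetic progression. The common difference depends on the budget, while the local offset is free. A pool serving many budgets must therefore contain progressions with many differences, and it can be small only if they overlap heavily. How much such progressions can overlap is the arithmetic Kakeya problem.

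We prove the following, where $\varepsilon$ is the permitted loss per keyframe.

- **A lower bound for every continuous relevance function.** On a continuous timeline, as $M\to\infty$, any pool serving all budgets up to $M$ has $\Omega(M\varepsilon^{-0.298})$ frames. The exponent becomes $1/2-o(1)$ under the polynomial-length arithmetic Kakeya conjecture (Theorem 1).
- **A construction.** In the same setting, $O(M\varepsilon^{-1/2}\log^{-0.086}(2/\varepsilon))$ frames suffice. For constant relevance, this beats uniform scoring by a factor that is unbounded as $\varepsilon\to0$ (Theorem 2).
- **Tight worst-case bounds.** For $K^{-2}\le\varepsilon\le1$, the optimal one-pass buffer and the worst-case pool for budgets up to $K$ both have size $\Theta(K/\sqrt\varepsilon)$. The buffer lower bound allows randomization and holds for equally spaced frames in chronological order (Theorem 3).

## 2 Related Work

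### 2.1 Keyframe Selection and Small Summaries

**Exact optimization.** FORTE and the selector of Zhao and Liu (2026) both optimize frame scores plus rewards for consecutive gaps by dynamic programming. With concave rewards this is a fixed-link path problem in a Monge graph (Aggarwal et al., 1994). Wan (2024) solves that problem in linear space, and Chi and Lian (2026) solve it in $O(N\log N)$ time. These algorithms take the pool as given, whereas we bound its size.

**Streaming and coresets.** FORTE's objective is monotone submodular. For general objectives of this kind, one pass achieves ratio $1/2-\varepsilon$ with $O(K/\varepsilon)$ stored elements (Kazemi et al., 2019). Beating $1/2$ by a constant requires memory that grows with the stream length (Feldman et al., 2020). Coreset ideas have also been applied to streaming video (Mahdizadeh et al., 2026).

Our buffer algorithm is a reduction to planar kernels (Agarwal et al., 2004; Agarwal and Yu, 2007), whose $\varepsilon^{-1/2}$ size goes back to Dudley (1974). The main work is the lower bound, which shows that the factors $K$ and $\varepsilon^{-1/2}$ multiply even in chronological order. We know of no earlier bound for this objective beyond the trivial $K$.

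### 2.2 Unions of Arithmetic Progressions

The arithmetic Kakeya conjecture is due to Katz and Tao (2002), and its polynomial-length form goes back to Bourgain (1991). We use the formulation of Green and Ruzsa (2019), and we borrow their device of thickening a rounded set to recover exact progressions. Tao (2025) reviews the known exponents. Bakshi et al. (2026) connect the problem to linear hashing. Our pool construction uses Ford's (2008) estimate for integers with a divisor in a given interval. We use these number-theoretic results without improving them.

## 3 Method

### 3.1 Problem Formulation and Overview

A video consists of timestamps $\mathcal U\subseteq[0,T]$ and fixed relevance scores $r(t)\in[0,1]$. For $\mathcal S=\{s_1<\dots<s_m\}\subseteq\mathcal U$, put $s_0=0$, $s_{m+1}=T$ and $g_i=s_{i+1}-s_i$. With its default weight $\beta_{\rm sel}=1$, FORTE's objective is
$$
F_K(\mathcal S)=\sum_{s\in\mathcal S}r(s)+\sum_{i=0}^{m}\log\Big(1+\frac{g_i}{\tau_K}\Big),\qquad \tau_K=\frac{T}{K+1}.
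$$
The second sum is the *coverage*. Adding a frame never decreases it (Huang et al., 2026, Theorem 2).

Let $\mathrm{OPT}_K$ be the supremum of $F_K$ over $K$-subsets of $\mathcal U$. A $K$-subset is **$\varepsilon$-good** if $F_K(\mathcal S)\ge\mathrm{OPT}_K-\varepsilon K$. Throughout, $0<\varepsilon\le1$. Since $\mathrm{OPT}_K\le3K$, our lower bounds also apply to $(1-\varepsilon/3)$-approximations.

**Pools.** Let $B_r(M,\varepsilon)$ be the least size of a set $\mathcal O\subseteq\mathcal U$ that contains an $\varepsilon$-good $K$-subset for every $K\le M$. The set may depend on all the scores. A lower bound on $B_r$ therefore applies to every scoring stage that gives this guarantee without using $K$, whatever its predictor or number of rounds.

**Buffers.** A one-pass selector knows $T$ and $K$, and receives the frames of a finite video with their scores, one at a time. It keeps some frames in a buffer and must choose its output from the final buffer. A discarded frame cannot be recovered. Our lower bound lets the selector remember any other information, including all past scores.

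**Coverage near a target spacing.** Define
$$
\phi(x)=x-\log(1+x),\qquad \psi(\gamma)=\log(1+\gamma)-\frac{\gamma}{1+\gamma}.
$$
For any target spacing $d>0$,
$$
\log\Big(1+\frac g\tau\Big)=\psi\Big(\frac d\tau\Big)+\frac{g}{\tau+d}-\phi\Big(\frac{g-d}{\tau+d}\Big).\tag{1}
$$
Summed over gaps, the first two terms depend only on the number of gaps and their total length. The last term penalizes deviation from $d$. From $\phi(x)=\int_0^x u(1+u)^{-1}du$ we get
$$
\phi(x)\ge\tfrac14\min\{x^2,|x|\}\quad(x>-1),\qquad \phi(x)\le x^2\quad(|x|\le\tfrac12).\tag{2}
$$

### 3.2 Limits of Relevance Scoring

In this subsection $\mathcal U=[0,1]$ and $r$ is continuous.

**Arithmetic Kakeya sets.** Let $\kappa_k(n)$ be the least size of a set of integers containing $k$-term progressions with $n$ distinct common differences. Let $\kappa^\circ_k(n)$ be the same quantity when the differences must be $1,\dots,n$. We use two published facts.

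- **(GR)** $\kappa^\circ_k(n)=O(k^3\log n)\cdot\kappa_k(n)$ for $n\ge2$ (Green and Ruzsa, 2019, Proposition 2.1).
- **(KT)** Let $\alpha=1.67513\ldots$ be the largest root of $\alpha^3-4\alpha+2$. For each $\alpha'>\alpha$ there is a $k$ with $\kappa^\circ_k(n)\ge n^{1/\alpha'}$ for all $n$. This is the bound of Katz and Tao (2002), translated as in Green and Ruzsa (2019, Sections 1–2).

The *polynomial-length arithmetic Kakeya conjecture* states that $\kappa^\circ_{\lfloor n^\sigma\rfloor}(n)\ge n^{1-o(1)}$ for every fixed $\sigma>0$.

**Theorem 1 (Kakeya lower bound).** *For every continuous $r:[0,1]\to[0,1]$ there is $c_r>0$ such that, for all $\varepsilon$ and all integers $2\le k\le c_r/\varepsilon$,*
$$
\liminf_{M\to\infty}\frac{B_r(M,\varepsilon)}{M}\ \ge\ c_r\,k^{-5/2}\,\kappa_k\big(\lceil\varepsilon^{-1/2}/4\rceil\big).\tag{3}
$$
*Consequently, the left side is $\Omega_r(\varepsilon^{-0.298})$. Under the polynomial-length arithmetic Kakeya conjecture, it is at least $\varepsilon^{-1/2+o(1)}$ as $\varepsilon\to0$.*

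The proof finds a profile $\gamma(t)$, independent of $K$, such that good selections have spacing about $\gamma(t)\tau_K$ near time $t$. Budgets between $M/2$ and $M$ then produce about $\varepsilon^{-1/2}$ distinguishable spacings in each short window. Counting pairs of frames would give only the exponent $1/4$. Longer progressions give the improvement.

**Sharing frames between budgets.** Progressions can overlap enough to save more than a constant factor. Our construction places frames at integers that have a divisor of a prescribed size.

**Theorem 2 (Divisor pools).** *There is an absolute constant $C$ such that, for every continuous $r:[0,1]\to[0,1]$ and every $\varepsilon$,*
$$
\limsup_{M\to\infty}\frac{B_r(M,\varepsilon)}{M}\ \le\ \frac{C}{\sqrt\varepsilon\,\log^{0.086}(2/\varepsilon)}.
$$
*For constant $r$ and sufficiently large $M$, a uniform pool $\{0,1/X,\dots,1\}$ with the same guarantee needs $X=\Omega(M/\sqrt\varepsilon)$.*

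Appendix A proves both theorems.

### 3.3 Limits of Keyframe Optimization

We now consider finite videos whose scores may vary from frame to frame. Here the logarithmic saving disappears, and no conjecture is needed.

**Theorem 3 (Tight buffer and pool sizes).** *Let $K^{-2}\le\varepsilon\le1$. The following hold with absolute constants.*

*(a) A deterministic one-pass algorithm, for any arrival order, keeps $O(K/\sqrt\varepsilon)$ frames and takes $O(\log(2K/\varepsilon))$ amortized time per frame. On any finite video with at least $K$ frames, its final buffer contains an $\varepsilon$-good subset for every budget up to $K$.*

*(b) Suppose a randomized one-pass selector returns an $\varepsilon$-good $K$-subset with probability at least $1/2$ on every equally spaced video presented chronologically. Then its expected peak buffer size is $\Omega(K/\sqrt\varepsilon)$ on some such video.*

*(c) There is an equally spaced video, with all scores of size $O(\varepsilon)$, for which $B_r(K,\varepsilon)=\Omega(K/\sqrt\varepsilon)$.*

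Running FORTE's exact algorithm on the buffer in (a) takes $O(K^2/\sqrt\varepsilon)$ time and storage, regardless of $N$.

**The hard video.** We give a small relevance bonus to about $\varepsilon^{-1/2}$ randomly shifted progressions with different spacings. A good selection with target spacing $d$ must use many frames of the progression with difference $d$, because it cannot assemble a substitute from the others. In (c), the budget determines $d$. In (b), the budget is fixed, and a highly relevant event at the end of the video uses up part of it. The event's length determines $d$ only after the earlier frames have passed. Appendix B gives the proofs.

## 4 Discussion

**What remains open.** For a fixed continuous relevance function, we do not close the gap between the exponents $0.298$ and $1/2$ unconditionally. We also prove no converse to Theorem 1. Good selections are long approximate progressions, so the pool problem may be easier than the Kakeya conjecture.

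**Scope.** The pool lower bounds require one pool to serve many budgets. They do not apply to a scoring stage with random access that targets a single known $K$. The upper bounds use the scores, so they describe what can be retained, or what a perfect predictor could achieve. All results concern the selection objective rather than answer accuracy. The constants are not optimized and give no numerical prediction at $K=64$.

## 5 Conclusion

A perfect predictor cannot shrink a budget-independent pool to a constant number of frames per keyframe as the permitted loss tends to zero. For each continuous relevance function and large budgets, arithmetic Kakeya estimates force polynomial growth in $1/\varepsilon$. In the worst case with $K^{-2}\le\varepsilon\le1$, the required number of frames is $\Theta(K/\sqrt\varepsilon)$, both for pools and for one-pass buffers.

## Appendix

The appendix has two independent parts.

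1. Appendix A identifies the optimal local spacing for continuous relevance, then proves Theorems 2 and 1.
2. Appendix B gives the buffer algorithm and the random construction for Theorem 3.

## A Pools for Continuous Relevance

Fix $r$ and $\varepsilon$. Terms $o(\cdot)$ refer to $K\to\infty$ or $M\to\infty$, and are uniform over selections.

### A.1 The Optimal Local Spacing

Let $\bar r=\max r$. The function $\psi$ is an increasing bijection of $[0,\infty)$. For $\lambda>\bar r$, define
$$
\gamma_\lambda(t)=\psi^{-1}(\lambda-r(t)),\qquad \mu(\lambda)=\int_0^1\frac{dt}{\gamma_\lambda(t)}.
$$
The function $\mu$ is continuous and decreases to $0$. Put $\lambda^*=\inf\{\lambda>\bar r:\mu(\lambda)\le1\}$. Either $\lambda^*=\bar r$ or $\mu(\lambda^*)=1$. In both cases we can fix $\lambda\in(\lambda^*,\lambda^*+1]$ such that $\mu=\mu(\lambda)$ satisfies
$$
\mu\le1,\qquad(\lambda-\bar r)(1-\mu)\le\varepsilon/4.\tag{4}
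$$
Write $\gamma=\gamma_\lambda$, $\theta=1/(1+\gamma)$ and $V=\lambda+\int_0^1\theta$.

We need bounds on $\gamma$ that do not depend on $\varepsilon$. Everywhere, $\gamma\le b:=\psi^{-1}(\lambda^*+1)$. Also, $r$ is not identically $\lambda^*$, since otherwise $\mu(\lambda')\to\infty$ as $\lambda'\downarrow\lambda^*$. So $r<\lambda^*$ on some closed interval $I$ of positive length, and there $\gamma\ge a:=\psi^{-1}(\lambda^*-\max_I r)>0$. The quantities $a,b,I$ depend only on $r$.

For a selection $\mathcal S$, put $u_i=g_i/\tau_K$ and $x_i=(u_i-\gamma(s_i))/(1+\gamma(s_i))$. Equation (1) gives
$$
r(s_i)+\log(1+u_i)=\lambda+\theta(s_i)u_i-\phi(x_i).\tag{5}
$$
The left sides, summed over $0\le i\le|\mathcal S|$, equal $F_K(\mathcal S)+r(0)$.

Call a gap *long* if $g_i>K^{-1/2}$, and *short* otherwise. Let $\Lambda(\mathcal S)$ be the total length of the long gaps. Let $D(\mathcal S)$ be the sum of $\phi(x_i)$ over the short gaps.

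**Lemma 4.** *Every $K$-subset satisfies*
$$
F_K(\mathcal S)\le KV-D(\mathcal S)-\frac{K\Lambda(\mathcal S)}{1+b}+o(K).
$$

*Proof.* Apply (5) to the short gaps. By uniform continuity, their terms $\theta(s_i)u_i=(K+1)\theta(s_i)g_i$ sum to $K$ times the integral of $\theta$ over those gaps, plus $o(K)$. That integral is at most $\int_0^1\theta-\Lambda(\mathcal S)/(1+b)$. There are at most $\sqrt K$ long gaps, and for each the left side of (5) is at most $\lambda+\log(K+2)$. Summing proves the claim. ∎

### A.2 Divisor Pools

Ford (2008) proved that the integers with a divisor in $(n,2n]$ have density $\Theta\big((\log n)^{-\delta_0}(\log\log n)^{-3/2}\big)$, where $\delta_0=0.08607\ldots$. Hence the set $\mathcal H_n$ of integers with a divisor in $[n,2n]$ has density $O(\log^{-0.086}n)$. This set is periodic.

**Lemma 5.** *Let $n\ge6$ and $M'\ge2$. Every interval $J$ contains a set of*
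$$
O(M'n\log^{-0.086}n)+O_n(\log M')
$$
*points with the following property. For each $m\le M'$, some of the points cut $J$ into $m$ gaps, each of length $(1+\xi)|J|/m$ for some $|\xi|\le1/n$.*

*Proof.* Take $J=[0,1]$. For each $0\le i\le\lceil\log_2M'\rceil$, put $X=2^in$ and include
$$
\{x/X:\ x\in\{0,\dots,X\},\ x\in\mathcal H_n\text{ or }X-x\in\mathcal H_n\}.
$$
The density bound and periodicity give the stated size.

Given $m\in(2^{i-1},2^i]$, write $X=md+R$ with $0\le R<m$. Then $n\le d<2n$. Use $m-R$ gaps of length $d/X$ followed by $R$ gaps of length $(d+1)/X$. Each cut point $x/X$ has $d\mid x$ or $(d+1)\mid X-x$, so it was included. Both $d$ and $d+1$ are within $1$ of $X/m\ge n$. ∎

*Proof of Theorem 2.* Let $n=\lceil6/\sqrt\varepsilon\rceil$. Partition $[0,1]$ into finitely many intervals $J_l$, on each of which $\gamma$ varies by at most $1/n$. Put $\mu_l=\int_{J_l}dt/\gamma$, so that $\sum_l\mu_l=\mu\le1$.

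Apply Lemma 5 to each $J_l$ with $M'=\lfloor M\mu_l\rfloor$, keeping the endpoints. Add a reserve of $M$ distinct frames with relevance at least $\bar r-\varepsilon/4$. This pool has $O(Mn\log^{-0.086}n)+o(M)$ frames, with an absolute constant in the first term.

For a large budget $K\le M$, cut each $J_l$ into $\lfloor K\mu_l\rfloor$ gaps using Lemma 5. This uses fewer than $K$ frames and creates $\mu K+o(K)$ gaps. The ratio $|J_l|/\mu_l$ is the harmonic mean of $\gamma$ on $J_l$, so it is within $1/n$ of every value of $\gamma$ there. Thus $|x_i|\le3/n$ for large $K$, and (2) gives $\phi(x_i)\le\varepsilon/4$. By (5), these frames have value at least
$$
\lambda\mu K+K\int_0^1\theta-\varepsilon K/4-o(K).
$$
Complete the selection with $(1-\mu)K+o(K)$ unused reserve frames. Coverage does not decrease, so (4) gives
$$
\mathrm{OPT}_K\ \ge\ F_K(\mathcal S)\ \ge\ KV-\tfrac34\varepsilon K-o(K).\tag{6}
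$$
Lemma 4 gives $\mathrm{OPT}_K\le KV+o(K)$. Hence $\mathcal S$ is $\varepsilon$-good once $K\ge K_0(r,\varepsilon)$. Adding a good selection for each smaller budget costs at most $K_0^2$ frames.

For the last statement, let $r$ be constant. The pool has at least $M$ frames, so we may assume $M-1\le X\le M/\sqrt\varepsilon$. As $K$ runs through $[M/3,M]$, the ratio $X/(K+1)$ crosses an interval of length greater than $1$ in steps of size $o(1)$. For some such $K$ its fractional part lies in $[1/4,3/4]$. Every gap of a selection from the pool then differs from $\tau_K$ by at least $1/(4X)$. By (1) and (2) with $d=\tau=\tau_K$, each gap loses $\Omega((M/X)^2)$ relative to equal spacing. Therefore $X=\Omega(M/\sqrt\varepsilon)$. ∎

### A.3 Reduction to Arithmetic Kakeya

*Proof of Theorem 1.* In this proof, $c$ and $C$ denote positive constants depending only on $r$. Fix $k$ and put $\eta=A\sqrt{k\varepsilon}$, where the large constant $A=A(r)$ is chosen below. Taking $c_r\le A^{-2}$ ensures $\eta\le1$.

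**Budgets.** Let $\mathcal O$ serve all budgets up to $M$. Put $\tau=\tau_M$ and $n=\lceil\varepsilon^{-1/2}\rceil$. For $n\le j<2n$, define $K_j\le M$ by $K_j+1=\lfloor(M+1)n/j\rfloor$. For large $M$,
$$
\tau_{K_j}=(j/n+o(1))\,\tau\le2\tau.
$$
Choose an $\varepsilon$-good $K_j$-subset $\mathcal S_j\subseteq\mathcal O$. Lemma 4 and (6) give, for large $M$,
$$
D(\mathcal S_j)\le2\varepsilon M,\qquad\Lambda(\mathcal S_j)\le2(1+b)\varepsilon.\tag{7}
$$

**Clean windows.** Pack $I$ with disjoint open windows of length $w=2(b+1)(k+1)\tau$. For large $M$ there are at least $cM/k$ of them. Call a gap of $\mathcal S_j$ *irregular* if it is long or if $e_i:=|u_i-\gamma(s_i)|>\eta$. A window is *clean for $j$* if it meets no irregular gap of $\mathcal S_j$.

A gap meets at most $2+g_i/w\le2+u_i$ windows. For a short irregular gap, (2) gives
$$
2+u_i\le2+b+e_i\le(3+b)\frac{\min\{e_i^2,e_i\}}{\eta^2}\le\frac{C\phi(x_i)}{\eta^2}.
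$$
By (7), the short irregular gaps meet at most $CM/(A^2k)$ windows. The long gaps meet at most $2\sqrt M+\Lambda(\mathcal S_j)/w$ windows. Since $\varepsilon\le1/(A^2k)$, this is at most $2\sqrt M+CM/(A^2k)$.

Choose $A$ so that, for large $M$, at least half of the windows are clean for each $j$. By averaging, at least a third of the windows are clean for at least $n/4$ values of $j$.

**Progressions in a window.** Fix such a window $W=(z,z+w)$, and set $\omega=\gamma(z)\tau/n\ge a\tau/n$. Suppose $W$ is clean for $j$. Every gap meeting $W$ has length at most $2(b+1)\tau$, so $W$ contains $k$ consecutive frames $p_0<\dots<p_{k-1}$ of $\mathcal S_j$. The function $\gamma$ varies by $o(1)$ on $W$. Hence, for large $M$,
$$
|p_{l+1}-p_l-j\omega|\le3\eta\tau\le C\sqrt k\,\omega.
$$
Summing these errors and rounding gives
$$
\big|\lfloor p_l/\omega\rfloor-\lfloor p_0/\omega\rfloor-lj\big|\le Ck^{3/2}\qquad(0\le l<k).
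$$
So the set of integers within $Ck^{3/2}$ of $\{\lfloor p/\omega\rfloor:p\in\mathcal O\cap W\}$ contains a $k$-term progression of difference $j$. This set does not depend on $j$, and therefore
$$
|\mathcal O\cap W|\ge c\,k^{-3/2}\kappa_k(\lceil n/4\rceil).
$$
Summing over the at least $cM/k$ such windows proves (3).

**Exponents.** Write $n'=\lceil\varepsilon^{-1/2}/4\rceil$. Apply (KT) with $\alpha'=1.677$, and then (GR). For a fixed $k$ this gives $\kappa_k(n')=\Omega((n')^{1/1.677}/\log n')$. Since $1/(2\cdot1.677)>0.298$, the unconditional bound follows for small $\varepsilon$. For the remaining $\varepsilon$, use $B_r(M,\varepsilon)\ge M$.

Under the conjecture, take $k=\lfloor(n')^\sigma\rfloor$ with $0<\sigma<1$, which is admissible for small $\varepsilon$. By (GR), the right side of (3) is at least $(n')^{1-6\sigma-o(1)}$. Since $\sigma$ is arbitrary, the conditional bound follows. ∎

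## B Worst-Case Buffers and Pools

### B.1 The One-Pass Algorithm

Agarwal and Yu (2007) maintain a $\zeta$-kernel of a stream of planar points in $O(\zeta^{-1/2})$ space and $O(\log(1/\zeta))$ amortized time per point. This is a subset $Q$ of the points $P$ seen so far such that, for every linear function $\ell$,
$$
\max_P\ell-\max_Q\ell\le\zeta\,\big(\max_P\ell-\min_P\ell\big).
$$

*Proof of Theorem 3(a).* Rescale time so that $T=K+1$. Then $\tau_{K'}\ge1$ for every $K'\le K$. Keep the $K$ most relevant frames in a heap $\mathcal H$. Whenever a frame $t$ is rejected or evicted, feed the point $(t,\,r(t)-t^2)$ to the kernel algorithm with $\zeta=\varepsilon/(4T^2)$. The space and time bounds follow.

Let $\mathcal Q$ be the frames in the final kernel, and put $\ell_p(t)=r(t)-t^2+pt$. For $|p|\le2T+1$, this function varies by at most $3T^2+T+1\le4T^2$. Thus, for every $s\notin\mathcal H$ and every such $p$, some $t\in\mathcal Q$ satisfies
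$$
\ell_p(t)\ge\ell_p(s)-\varepsilon.\tag{8}
$$

Start from an optimal $K'$-subset. We replace its frames outside $\mathcal H$ one at a time, temporarily allowing repeated frames with gaps of length zero. To replace $s$, let $\Delta(t)$ be the coverage gained by adding $t$ to the other current frames.

Inside each gap, $|\Delta'|\le1$ and $\Delta''\ge-2$. At the ends of each gap, $\Delta$ takes its minimum value $0$, so its derivative can only jump upward there. Hence $\Delta(t)+t^2$ is convex on $[0,T]$ and has a subgradient $p$ at $s$ with $|p|\le2T+1$. For the frame $t$ from (8),
$$
r(t)+\Delta(t)-r(s)-\Delta(s)\ \ge\ \ell_p(t)-\ell_p(s)\ \ge\ -\varepsilon.
$$
All replacements together lose at most $\varepsilon K'$.

Only frames of $\mathcal Q$ can now be repeated. Deleting a surplus copy leaves coverage unchanged. Fewer than $K$ frames then remain, so some frame of $\mathcal H$ is unused. Adding it restores at least the lost relevance and does not decrease coverage. Repeating this step gives an $\varepsilon$-good $K'$-subset of $\mathcal H\cup\mathcal Q$. ∎

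### B.2 Randomly Shifted Progressions

Set $\rho=2^{-16}$ and $\delta=10^{-5}$. Let $q$ be an integer with $q_0\le q\le\delta K$, where $q_0$ is a sufficiently large absolute constant. Put
$$
T=q(K+1),\qquad\mathcal D=\{q+1,\dots,q+\lfloor\rho q\rfloor\}.
$$
For each $d\in\mathcal D$, choose $a_d\in\{0,\dots,d-1\}$ independently and uniformly, and let $A_d=a_d+d\mathbb Z$. An integer is *marked* if it belongs to some $A_d$. It is *private to $d$* if it belongs to $A_d$ and to no other progression. The *middle* is the interval $[T/3,2T/3]$.

Let $Y\in[0.9T,T]$ be an integer, and let $\mathcal S$ be a set of integers in $(0,Y)$, of any size. Measure its gaps $g_i$ in $[0,Y]$, and define
$$
\mathrm{cost}_d(\mathcal S)=\#\{\text{unmarked points of }\mathcal S\text{ in the middle}\}+\sum_i|g_i-d|.
$$

**Lemma 6 (Rigidity).** *There are offsets $(a_d)$ and a set $\mathcal D'\subseteq\mathcal D$ with $|\mathcal D'|\ge|\mathcal D|/2$ such that the following holds. For all $d\in\mathcal D'$ and all $Y,\mathcal S$ with $\mathrm{cost}_d(\mathcal S)\le128\delta K$, the set $\mathcal S$ has at least $K/10$ points in the middle that are private to $d$.*

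*Proof.* Fix $d$ and let $L=4\lceil\log_2q\rceil$. A *run* is an increasing sequence of integers $y_1,\dots,y_L$ with $\sum_i|y_{i+1}-y_i-d|\le L/10$. Any difference of two terms of a run lies in
$$
E=\{id+e:\ i,e\in\mathbb Z,\ |i|<L,\ |e|\le L\},\qquad|E|\le4L^2.
$$

**Resonant differences.** Call $d'\in\mathcal D$ *resonant* if a positive multiple of it lies in $E$. Such a relation has the form $jd'=id+e$ with $1\le i<L$, $1\le j\le2L$ and $|e|\le L$. The triple $(i,j,e)$ determines $d'$, so at most $6L^3$ differences are resonant. A nonresonant progression contains at most one term of any run.

**Exceptional points.** Call an integer $y\in[0,T]$ *exceptional* in either of these cases:

1. It starts a run with at least $L/4$ terms in nonresonant progressions.
2. There are distinct resonant $d',d''$ such that $y\in A_{d'}$ and $y+E$ meets $A_{d''}$.

The number of runs starting at $y$ is at most
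$$
2^{L/10}\Big(\sum_{e\in\mathbb Z}2^{-|e|}\Big)^{L-1}\le4^L.
$$
Each run has at most $2^L$ subsets of $L/4$ terms. In case 1, the terms of one such subset lie in *distinct* progressions. By independence, this has probability at most $(|\mathcal D|/q)^{L/4}\le2^{-4L}$ for a given subset. So case 1 has probability at most $2^{-L}\le q^{-4}$. Case 2 has probability at most $(6L^3)^2\cdot4L^2/q^2$.

Let $X_d$ count the exceptional points, and let $Z_d$ count the points of $A_d\cap[0,T]$ that are not private to $d$. Then
$$
\mathbb E[LX_d+Z_d]\le O(KL^9/q)+\rho(K+2)\le K/1000
$$
for $q\ge q_0$. Fix offsets for which the average of $LX_d+Z_d$ over $d$ is at most $K/1000$. Let $\mathcal D'$ consist of those $d$ with $LX_d+Z_d\le K/500$. It contains at least half of $\mathcal D$.

**Blocks of a cheap selection.** Take $d\in\mathcal D'$ and $\mathcal S$ as in the statement. If $\mathcal S$ has $m$ points in the middle, then $m+1$ of its gaps cover the middle. Hence $(m+1)d+128\delta K\ge T/3$, which gives $m\ge K/4$.

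From these points form at least $K/(5L)$ disjoint blocks of $L$ consecutive points. Discard every block whose unmarked points and internal gaps contribute more than $L/10$ to the cost. This removes at most $1280\delta K/L$ blocks. Also discard the at most $X_d$ blocks containing an exceptional point.

Each remaining block is a run with at least $0.9L$ marked terms. Fewer than $L/4$ of its terms lie in nonresonant progressions, and it meets at most one resonant progression. So more than $0.65L$ terms lie in a single $A_{d'}$. It follows that at least $0.3L-1>L/10$ consecutive pairs lie in $A_{d'}$. At most $L/10$ gaps of a run differ from $d$, so one of these pairs has gap exactly $d$. Thus $d'\mid d$, and $d<2d'$ forces $d'=d$.

The number of points of $\mathcal S$ in the middle that are private to $d$ is therefore at least
$$
0.65L\Big(\frac{K}{5L}-\frac{1280\delta K}{L}-X_d\Big)-Z_d\ \ge\ \frac K{10}.\qquad∎
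$$

### B.3 The Lower Bounds

*Proof of Theorem 3(b) and (c).* Put $q=\lfloor\delta/\sqrt\varepsilon\rfloor$. If $q<q_0$, then $\varepsilon^{-1/2}=O(1)$, and both claims follow from the need to hold $K$ frames. Otherwise $q_0\le q\le\delta K$ and $\varepsilon\le\delta/q^2$. Fix the offsets from Lemma 6.

**The base video.** Let $\mathcal U=\{1,\dots,T-1\}$ and $h=q^{-2}=O(\varepsilon)$. Unmarked frames in the middle have relevance $0$. All other frames have relevance $h$.

Fix $d\in\mathcal D'$, an integer $Y\in[0.9T,T]$, and a scale $\tau$ with $2q\le\tau+d\le4q$. For $\mathcal S\subseteq\mathcal U\cap(0,Y)$, with gaps measured in $[0,Y]$, define the deficit
$$
\Phi(\mathcal S)=\sum_{s\in\mathcal S}(h-r(s))+\sum_i\phi\Big(\frac{g_i-d}{\tau+d}\Big).
$$
With $\nu=h+\psi(d/\tau)$, equation (1) gives
$$
\sum_{s\in\mathcal S}r(s)+\sum_i\log\Big(1+\frac{g_i}\tau\Big)=\nu|\mathcal S|-\Phi(\mathcal S)+\psi\Big(\frac d\tau\Big)+\frac{Y}{\tau+d}.\tag{9}
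$$
Each $g_i-d$ is an integer, so (2) gives
$$
\mathrm{cost}_d(\mathcal S)\le64q^2\,\Phi(\mathcal S).\tag{10}
$$

**A selection with small deficit.** Write $Y=md+R$ with $0\le R<d$. Divide $[0,Y]$ into $m$ gaps as follows. The first $a_d$ gaps have length $d+1$. The last $|R-a_d|$ have length $d+\operatorname{sign}(R-a_d)$. All others have length $d$. Let $\mathcal P$ be the set of $m-1$ cut points.

Each adjusted stretch has length at most $d(d+1)<T/10$, so both avoid the middle. Between them, every point of $\mathcal P$ lies in $A_d$. Thus all points of $\mathcal P$ have relevance $h$, and
$$
\Phi(\mathcal P)\le\frac{2d}{(2q)^2}\le\frac1q\le\frac{\delta K}{q^2}.
$$
Together with (10) and Lemma 6, this proves the following.

> $(\ast)$ If $\Phi(\mathcal S)\le\Phi(\mathcal P)+\varepsilon K$, then $\mathcal S$ has at least $K/10$ points in the middle that are private to $d$.

**Part (c).** Use the base video. For $d\in\mathcal D'$, take $Y=T$, the budget $K_d=\lfloor T/d\rfloor-1\le K$, and $\tau=\tau_{K_d}\in[d,2d]$. Then $|\mathcal P|=K_d$. By (9), every $\varepsilon$-good $K_d$-subset satisfies the hypothesis of $(\ast)$. Points private to different $d$ are distinct, so
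$$
B_r(K,\varepsilon)\ge|\mathcal D'|K/10=\Omega(K/\sqrt\varepsilon).
$$

**Part (b).** The budget is now $K$, so $\tau=q$. For $d\in\mathcal D'$, put
$$
J=\Big\lceil\frac{(K+1)(d-q)}{d-1}\Big\rceil,\qquad Y=T-J.
$$
Then $1\le J\le K$ and $Y\ge0.9T$. Form video $d$ from the base video by giving relevance $1$ to the final event $\mathcal E=\{Y,\dots,T-1\}$. We have
$$
Y-(K+1-J)d=J(d-1)-(K+1)(d-q)\in[0,d-1).
$$
Hence $m=K+1-J$, and $\mathcal P\cup\mathcal E$ has exactly $K$ frames.

On video $d$, let $G(\mathcal S)=F_K(\mathcal S)-\nu|\mathcal S|$. Since $\nu\le h+\psi(2)<1$, adding a frame of $\mathcal E$ never decreases $G$. Every $\varepsilon$-good $K$-subset $\mathcal S$ therefore satisfies
$$
G(\mathcal S\cup\mathcal E)\ge G(\mathcal S)\ge G(\mathcal P\cup\mathcal E)-\varepsilon K.
$$
For sets containing $\mathcal E$, equation (9) shows that $G$ is a constant minus the deficit of the part in $(0,Y)$. Thus $\mathcal S\cap(0,Y)$ satisfies the hypothesis of $(\ast)$.

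All these videos agree up to time $2T/3$. The buffer at that time therefore has the same distribution for every $d$. On video $d$, success requires it to contain $K/10$ points private to $d$. So the expected number of such points in the buffer is at least $K/20$. Summing over $d\in\mathcal D'$, the expected buffer size is at least $|\mathcal D'|K/20=\Omega(K/\sqrt\varepsilon)$. ∎
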